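\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\PSD}{\mathrm{PSD}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\pf}[1]{\par\medskip\noindent\textit{#1:}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{Passivity With and Without Reversibility\\
in Finite-State Mean Field Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large population of Markovian agents can be steered by broadcasting one
scalar signal. Bu\v{s}i\'c and Meyn studied the design in which each agent
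responds optimally under a relative entropy cost. They proved that the
linearized mean field model is positive real if the nominal chain is
reversible. They asked for more general conditions, and whether the nonlinear
model is passive.

The following answers are obtained for the same design, with any irreducible
nominal chain on a finite state space:
\begin{itemize}
\item[(i)] The linearization is positive real for every utility function if and
only if one explicit quadratic form is nonnegative. A second form determines
exactly when it is minimum phase for every nonconstant utility function.
\item[(ii)] If the linearization is strictly positive real, as it is in the
reversible case, then the nonlinear model is passive for inputs that start at
zero and obey a sufficiently small rate limit. Their amplitude is unrestricted.
\item[(iii)] Without a rate limit, passivity fails for almost every utility
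function, however small the amplitude, unless the chain is a directed cycle
with equal rates. Passivity for small inputs holds for every utility function if
and only if the chain is such a cycle on two, three or four states.
\end{itemize}
\end{abstract}

\section{Introduction}

A mean field model replaces a large population by the distribution of one of
its members. In distributed control this turns the population into an
input-output system, and one would like that system to be passive, since
passivity is preserved under feedback interconnection \cite{wil72}.

The architecture studied here was proposed in \cite{mey15} for the control of
flexible electric loads, using the optimal control framework of Todorov
\cite{tod07}. Its continuous time form is due to Bu\v{s}i\'c and Meyn
\cite{bm14}. Each agent has an irreducible nominal generator $\D$ on a set $\X$
of $d\ge2$ states, with invariant distribution $\pi$. A \emph{utility function}
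$U\colon\X\to\R$ is given. It is always assumed to be nonconstant, and without
loss of generality $\pi(U)=0$. When the signal is $\zeta$, each agent uses the
generator $\D_\zeta$ that maximizes the long-run average of $\zeta U$ minus the
relative entropy rate with respect to the nominal chain. The mean field model is
\begin{equation}
\ddt\mu_t=\mu_t\D_{\zeta_t},\qquad y_t=\mu_t(U).
\label{e:mf}
\end{equation}

Let $G$ be the transfer function of the linearization at $(\mu,\zeta)=(\pi,0)$.
Its poles lie in the open left half plane. It is called \emph{minimum phase} if
the same is true of its zeros, and \emph{positive real} if
$\Real G(j\omega)\ge0$ for $\omega\in\R$. It is \emph{strictly positive real}
(SPR) if
\[
\Real G(j\omega)>0\quad(\omega\in\R),\qquad
\lim_{\omega\to\infty}\omega^2\Real G(j\omega)>0 .
\]
Write $\PSD_f$ for the power spectral density of $\{f(X_t)\}$, where $\{X_t\}$
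is the stationary nominal chain. The main theorem of \cite{bm14} states that if
$\D$ is reversible, then
\begin{equation}
\Real G(j\omega)=\PSD_U(\omega)\ge0 .
\label{e:bm}
\end{equation}
An example in that paper shows that a nonreversible chain can give a transfer
function that is neither positive real nor minimum phase. Two questions are
left open there. \emph{What can replace reversibility? And is the nonlinear
model \eqref{e:mf} passive?}

Thm.~\ref{t:lin} answers the first question. It extends \eqref{e:bm} to every
irreducible chain, and characterizes the chains for which $G$ is positive real,
SPR, or minimum phase for every $U$.

The answer to the second question depends on how fast the input may vary. If
$G$ is SPR, Thm.~\ref{t:rate} gives a storage function for \eqref{e:mf} that is
valid at all amplitudes under a small rate limit. Thm.~\ref{t:fast} treats
small inputs with no rate limit. It gives an algebraic condition that is
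necessary for passivity, and sufficient when $G$ is SPR, and it lists the chains
that are passive in this sense for every $U$. The only reversible one is the
symmetric two-state chain. For every other reversible chain, the question of
\cite{bm14} has a negative answer for almost every $U$.

The closest later work is \cite{bm16}. The ``system perspective design''
introduced there has a strictly positive real linearization in discrete time,
under conditions that do not include reversibility. This is achieved by
changing the controlled transition law, and the conclusion concerns the linear
model. The present paper keeps the optimal design. Local passivity is deduced
from a linearization in \cite{xia12}, for control-affine systems with direct
feedthrough. The model \eqref{e:mf} has no feedthrough and is not affine in
$\zeta$, and we will see that the corresponding deduction is false for it.
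General formulae for the linear response of Markov processes can be found in
\cite{dd10,fs22}. Other borrowed tools are credited where they are used.

Sec.~\ref{s:gen} collects properties of $\D_\zeta$. The linear model is the
subject of Sec.~\ref{s:lin}, and the nonlinear model of Sec.~\ref{s:non}.
Sec.~\ref{s:conc} lists what remains open.

\section{Structure of the controlled generator}
\label{s:gen}

We first recall the solution to the optimal control problem from \cite{bm14}.
Let $\Lambda_\zeta$ and $v_\zeta>0$ be the Perron--Frobenius eigenvalue and
eigenvector in
\begin{equation}
\D v_\zeta+\zeta Uv_\zeta=\Lambda_\zeta v_\zeta ,
\label{e:eig}
\end{equation}
with $v_\zeta=1$ at a fixed reference state. The eigenvalue is simple, so both
are real analytic in $(\zeta,U)$. Also, $\Lambda_\zeta$ is convex in $\zeta$,
being a limit of scaled log-moment generating functions. The controlled
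generator is
\begin{equation}
\D_\zeta f\,(x)=\sum_{x'\ne x}\D(x,x')\frac{v_\zeta(x')}{v_\zeta(x)}
\bigl(f(x')-f(x)\bigr).
\label{e:Dz}
\end{equation}
Put $q(x)=-\D(x,x)$. By \eqref{e:eig}, the total jump rate from $x$ under
$\D_\zeta$ is
\begin{equation}
q_\zeta(x)=q(x)+\Lambda_\zeta-\zeta U(x).
\label{e:exit}
\end{equation}
Replacing $(U,\zeta)$ by $(cU,\zeta/c)$, with $c\neq0$, changes neither $\mu_t$
nor $\zeta_ty_t$. We are therefore free to rescale $U$.

Let $\langle f,g\rangle=\pi(fg)$, let $L_0$ be the space of real functions with
$\pi(f)=0$, and let $K$ be the restriction of $-\D$ to $L_0$. All eigenvalues of
$K$ have positive real part, and reversibility means that $K$ equals its adjoint
$K^*$. The function
\[
h=K^{-1}U
\]
solves Poisson's equation. The symmetrized Dirichlet form
\begin{equation}
[f,g]=\sum_{x\ne x'}\pi(x)\D(x,x')\bigl(f(x')-f(x)\bigr)\bigl(g(x')-g(x)\bigr)
=\langle Kf,g\rangle+\langle f,Kg\rangle
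\label{e:dir}
\end{equation}
is an inner product on $L_0$. Both $\langle\cdot,\cdot\rangle$ and
$[\cdot,\cdot]$ are extended \emph{bilinearly} to complex functions.

Let $\D'$ be the derivative of $\D_\zeta$ at $\zeta=0$. The first proposition
restates the linearization computed in \cite{bm14}.

\begin{proposition}
\label{t:G}
For $f\in L_0$ we have $\pi\D'f=[h,f]$. The transfer function is
\begin{equation}
G(s)=[h,(s+K)^{-1}Kh].
\label{e:G}
\end{equation}
\end{proposition}

\pf{Proof of Prop.~\ref{t:G}}
Differentiating \eqref{e:eig} at the origin gives $\D v_0'+U=\Lambda_0'$.
Averaging under $\pi$ gives $\Lambda_0'=0$, so $v_0'-h$ is constant. The first
claim follows on differentiating \eqref{e:Dz}. The linear model is
$\ddt\Phi=\Phi\D+\zeta\pi\D'$ with output $\Phi(U)$, so
$G(s)=\pi\D'(s+K)^{-1}U$.
\done

The next bounds are used for large inputs. They involve
$\ell_\zeta=\log v_\zeta$, which is the relative value function of the optimal
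control problem \cite{tod07,mey15}.

\begin{proposition}
\label{t:large}
The following hold:
\begin{itemize}
\item[(i)] $\D_\zeta\ell_\zeta\ge\Lambda_\zeta-\zeta U$ pointwise.
\item[(ii)] For each $\delta>0$,
$\inf_{|\zeta|\ge\delta}\Lambda_\zeta/|\zeta|>0$.
\item[(iii)] $M:=\sup_{\zeta,x}|\partial_\zeta\ell_\zeta(x)|<\infty$.
\end{itemize}
\end{proposition}

\pf{Proof of Prop.~\ref{t:large}}
With $\Delta=\ell_\zeta(x')-\ell_\zeta(x)$, equation \eqref{e:eig} reads
\[
\Lambda_\zeta-\zeta U(x)=\sum_{x'\ne x}\D(x,x')(e^\Delta-1).
\]
Part (i) follows from \eqref{e:Dz} and $\Delta e^\Delta\ge e^\Delta-1$.

Averaging the same equation under $\pi$, and using $\pi\D\ell_\zeta=0$, gives
\[
\Lambda_\zeta=\sum_{x\ne x'}\pi(x)\D(x,x')(e^\Delta-1-\Delta).
\]
This is positive unless $v_\zeta$ is constant, which by \eqref{e:eig} happens
only for $\zeta=0$. Convexity and $\Lambda_0=0$ then give (ii).

The set of $(\zeta,\Lambda,v)$ that satisfy \eqref{e:eig}, with $v$ positive and
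normalized, is semialgebraic. By the Tarski--Seidenberg theorem,
$\zeta\mapsto v_\zeta(x)$ is semialgebraic, and hence algebraic \cite{bcr98}. At
each of $\pm\infty$ it therefore has a convergent Puiseux expansion
\[
v_\zeta(x)=|\zeta|^{\gamma}F(|\zeta|^{-1/n}),
\]
where $\gamma$ is rational, $n\ge1$, and $F$ is analytic at the origin with
$F(0)>0$. Thus $\partial_\zeta\ell_\zeta(x)=O(1/|\zeta|)$ at infinity, and
continuity gives (iii).
\done

\section{The linear model without reversibility}
\label{s:lin}

Define two quadratic forms on $L_0$, which depend only on the nominal
generator:
\[
Q_1(f)=[f,Kf],\qquad Q_2(f)=[f,K^2f].
\]

\begin{theorem}
\label{t:lin}
Let $\D$ be any irreducible generator on $\X$.
\begin{itemize}
\item[(i)] For every utility function and every $\omega\in\R$,
\begin{equation}
2\Real G(j\omega)=\PSD_U(\omega)+\PSD_U(0)-\omega^2\,\PSD_h(\omega).
\label{e:psd}
\end{equation}
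\item[(ii)] $G$ is positive real for every utility function if and only if $Q_2$
is positive semidefinite. It is SPR for every utility function if and only if
$Q_2$ is positive definite.
\item[(iii)] $G$ is minimum phase for every utility function if and only if
$Q_1$ is positive semidefinite and $Q_1(f)+Q_1(Kf)>0$ for all nonzero
$f\in L_0$.
\end{itemize}
\end{theorem}

Each condition is a test on the eigenvalues of symmetric matrices of order
$d-1$, with no search over frequencies or utility functions. We look at some
examples before giving the proof.

\subsection{Examples}
\label{s:ex}

\emph{Reversible and nearly reversible chains.}
If $K=K^*$, then $\PSD_f(\omega)=2\langle f,K(K^2+\omega^2)^{-1}f\rangle$. Hence
$\PSD_U(0)-\omega^2\PSD_h(\omega)=\PSD_U(\omega)$, and \eqref{e:psd} reduces to
\eqref{e:bm}. Moreover, $Q_2(f)=2\langle f,K^3f\rangle$ is positive definite, so
$G$ is SPR. Regarded as a form on functions modulo constants, $Q_2$ is
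continuous in $\D$. Every generator close enough to a given irreducible
reversible one therefore gives an SPR transfer function for all $U$.

\emph{Normal generators.}
Suppose that $KK^*=K^*K$, as for any random walk on a finite abelian group.
Expanding $f$ in an orthonormal eigenbasis, with eigenvalues $\lambda_k$ and
coefficients $f_k$, gives
\[
Q_n(f)=2\sum_k\Real(\lambda_k)\Real(\lambda_k^n)\,|f_k|^2,\qquad n=1,2.
\]
So $G$ is always minimum phase. It is positive real for every $U$ exactly when
$|\Imag\lambda_k|\le\Real\lambda_k$ for all $k$.

\emph{Uniform cycles.}
We call $\D$ a \emph{uniform cycle} if the states can be labeled by
$\mathbb Z/d\mathbb Z$ so that the only jumps are $x\to x+1$, all at the same
rate $a>0$. Then $K$ is normal, with eigenvalues $a(1-z)$, where $z^d=1$ and
$z\ne1$. Since $\Real\{(1-z)^2\}=-2(\Real z)(1-\Real z)$, there are three cases:
\begin{itemize}
\item For $d\le3$, the form $Q_2$ is positive definite.
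\item For $d=4$, it is positive semidefinite, and it vanishes exactly on the
$K$-invariant space of functions $x\mapsto\Real(\alpha j^x)$,
$\alpha\in\mathbb C$.
\item For $d\ge5$, it takes negative values.
\end{itemize}

\subsection{Real representations of the transfer function}

A change of variables removes the resolvent from \eqref{e:G}.

\begin{proposition}
\label{t:rep}
Let $s=\sigma+j\omega$ with $\sigma\ge0$, and put
\[
\varphi=(\sigma+K)^{-1}h,\qquad \psi=(K^2+2\sigma K+|s|^2)^{-1}h.
\]
For fixed $s$, the maps $U\mapsto\varphi$ and $U\mapsto\psi$ are linear
bijections of $L_0$, and
\begin{align}
G(\sigma)&=[K\varphi,K\varphi]+\sigma Q_1(\varphi),
\label{e:r1}\\
\Imag G(s)&=-\omega\bigl\{Q_1(K\psi)+2\sigma[K\psi,K\psi]+|s|^2Q_1(\psi)\bigr\},
\label{e:r2}\\
\Real G(s)&=[K^2\psi,K^2\psi]+\omega^2Q_2(\psi)\qquad\text{if }\sigma=0 .
\label{e:r3}
\end{align}
\end{proposition}

\pf{Proof of Prop.~\ref{t:rep}}
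The real operators $\sigma+K$ and $K^2+2\sigma K+|s|^2=(s+K)(\bar s+K)$ are
invertible on $L_0$. Substituting $h=(\sigma+K)\varphi$ in \eqref{e:G} gives
\eqref{e:r1}. Next, $(s+K)^{-1}h=(\bar s+K)\psi$, so that
\[
G(s)=[h,K^2\psi]+\bar s\,[h,K\psi].
\]
Both brackets are real. Inserting $h=(K^2+2\sigma K+|s|^2)\psi$ gives
\eqref{e:r2} and \eqref{e:r3}.
\done

\pf{Proof of Thm.~\ref{t:lin}}
(i) Let $R=(s+K)^{-1}$, so that $K^2R=K-s+s^2R$. From \eqref{e:dir} and
\eqref{e:G},
\[
G(s)=\langle U,RU\rangle+\langle h,U\rangle-s\langle h,h\rangle
+s^2\langle h,Rh\rangle .
\]
At $s=j\omega$ we have $\PSD_f(\omega)=2\Real\langle f,Rf\rangle$ for
$f\in L_0$. In particular, $\PSD_U(0)=2\langle U,h\rangle$. Taking real parts
gives \eqref{e:psd}.

(ii) If $Q_2\ge0$, then \eqref{e:r3} gives $\Real G(j\omega)>0$ for all
$\omega$. If $Q_2(\psi)<0$ for some $\psi$, choose $\omega$ so large that the
right side of \eqref{e:r3} is negative, and take $U=K(K^2+\omega^2)\psi$. This
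proves the first equivalence. Expanding \eqref{e:G} at infinity gives
$G(s)=Q_1(h)s^{-1}-Q_2(h)s^{-2}+O(|s|^{-3})$. Hence
\begin{equation}
\lim_{\omega\to\infty}\omega^2\Real G(j\omega)=Q_2(h),
\label{e:hf}
\end{equation}
which proves the second.

(iii) Under the stated condition, \eqref{e:r1} excludes real zeros in the closed
right half plane, and \eqref{e:r2} excludes nonreal ones.

Conversely, if $Q_1(\varphi)<0$, then \eqref{e:r1} vanishes for
$\sigma=-[K\varphi,K\varphi]/Q_1(\varphi)>0$ and $U=K(\sigma+K)\varphi$. The
remaining case is that $Q_1\ge0$ and $Q_1(\psi)=Q_1(K\psi)=0$ for some
$\psi\ne0$. Then $\psi$ minimizes $Q_1$, so $[\psi,Kg]+[K\psi,g]=0$ for every
$g\in L_0$. The choice $g=K\psi$ gives $Q_2(\psi)=-[K\psi,K\psi]<0$. Take
$\omega>0$ for which the right side of \eqref{e:r3} is zero, and
$U=K(K^2+\omega^2)\psi$. Then \eqref{e:r2} vanishes too, so $G(j\omega)=0$.
\done

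\section{Passivity of the nonlinear model}
\label{s:non}

All inputs are measurable and locally bounded. Consider the inequality
\begin{equation}
\int_0^T\zeta_ty_t\,dt\ge0\quad\text{for all $T\ge0$, when }\mu_0=\pi .
\label{e:pass}
\end{equation}
The integral is called the \emph{supply}. We say that the model \eqref{e:mf} is
\begin{itemize}
\item \emph{passive}, if \eqref{e:pass} holds for all inputs;
\item \emph{locally passive}, if for some $\eps>0$ it holds for all inputs with
$\sup_t|\zeta_t|\le\eps$;
\item \emph{passive under a rate limit}, if for some $r>0$ it holds for all
$r$-Lipschitz inputs with $\zeta_0=0$.
\end{itemize}
The numbers $\eps$ and $r$, and all constants below, may depend on $\D$ and $U$.

\begin{theorem}
\label{t:rate}
Suppose that $G$ is SPR, which holds in particular if $\D$ is reversible. Then
there are $r,\kappa>0$ and a locally Lipschitz function $W(\mu,\zeta)\ge0$, with
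$W(\pi,0)=0$, such that
\begin{equation}
\ddt W(\mu_t,\zeta_t)\le\zeta_ty_t-\kappa\min(\zeta_t^4,|\zeta_t|)
\qquad\text{a.e.}
\label{e:diss}
\end{equation}
for every initial distribution and every $r$-Lipschitz input. In particular, the
model is passive under a rate limit.
\end{theorem}

The hypothesis is close to necessary: Lemma~\ref{t:small} shows that $G$ must at
least be positive real.

To state the result without a rate limit, denote the nonlinear part of the
controlled generator by
\[
\E_\zeta=\D_\zeta-\D-\zeta\D' ,
\]
and consider the condition
\begin{equation}
\pi M_1\cdots M_kU=0\quad\text{for all $k\ge1$ and }
M_1,\dots,M_k\in\{\D\}\cup\{\E_\zeta:\zeta\in\R\}.
\label{e:word}
\end{equation}

\begin{theorem}
\label{t:fast}
Let $\D$ be any irreducible generator on $\X$.
\begin{itemize}
\item[(i)] Local passivity implies \eqref{e:word}. If $G$ is SPR, the two are
equivalent.
\item[(ii)] If $\D$ is not a uniform cycle, then the utility functions for which
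the model is locally passive lie in a closed subset of $L_0$ of Lebesgue measure
zero.
\item[(iii)] The model is locally passive for every utility function if and only
if $\D$ is a uniform cycle with $d\le4$.
\item[(iv)] If $\D$ is reversible and $U$ takes only two values, then local
passivity requires that each value have probability $1/2$ under $\pi$.
\end{itemize}
\end{theorem}

Part (iv) is included because the two-valued utility functions used for on-off
loads form a null set when $d\geq 3$, so (ii) says nothing about them.

The proofs occupy the four subsections below. We first illustrate the results on
uniform cycles. There each state has a single successor, so \eqref{e:exit}
determines the controlled generator:
\begin{equation}
\D_\zeta f\,(x)=\bigl(a+\Lambda_\zeta-\zeta U(x)\bigr)\bigl(f(x+1)-f(x)\bigr).
\label{e:cyc}
\end{equation}
Thus $\E_\zeta=(\Lambda_\zeta/a)\D$, and \eqref{e:word} holds for every $U$.

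For $d=2$ and $U=\pm1$, \eqref{e:cyc} gives
$\ddt y=-2(a+\Lambda_\zeta)y+2\zeta$. Hence $\ddt(y^2/4)\le\zeta y$, and the
model is passive. If the two nominal rates differ, then by (iv) the model is not
even locally passive, although it is reversible and $G$ is SPR.

Reversibility is not necessary for passivity either. Take the uniform cycle on
$\{1,2,3\}$ with $U=\ind_{\{1\}}-\frac13$. Put $\rho_x=3\mu(x)$ and
\[
V=\tfrac13(\rho_1-1-\log\rho_1)+\tfrac16(\rho_3-1)^2 .
\]
Using $q_\zeta(2)=q_\zeta(3)$ and $\zeta y=\frac13\sum_xq_\zeta(x)(1-\rho_x)$,
we find for every input that
\[
\ddt V-\zeta y
=\tfrac13q_\zeta(2)\bigl\{\rho_3(6-\rho_1-\rho_1^{-1}-2\rho_3)-2\bigr\}
\le-\tfrac23q_\zeta(2)(\rho_3-1)^2\le0 .
\]

\subsection{Small signals}

\begin{lemma}
\label{t:small}
(i) If $\mu_0=\pi$ and $\sup_t|\zeta_t|\le\eps\le1$, then
$|\mu_t-\pi|+|\ddt\mu_t|=O(\eps)$, uniformly in $t$ and in the input.

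(ii) If the model is locally passive, or passive under a rate limit, then $G$ is
positive real.
\end{lemma}

\pf{Proof of Lemma~\ref{t:small}}
We have $\ddt(\mu-\pi)=(\mu-\pi)\D+\mu(\D_\zeta-\D)$. The last term is $O(\eps)$
and has total mass zero, and $e^{t\D}$ decays exponentially on row vectors of
total mass zero. This gives (i).

For (ii), fix $\omega>0$. The input $\eps\sin\omega t$ is admissible in either
sense when $\eps$ is small. On bounded time intervals
$y_t=\eps\gamma_t+O(\eps^2)$, where $\gamma$ is the response of the linear model
to $\sin\omega t$. Hence $T^{-1}\int_0^T\gamma_t\sin\omega t\,dt\ge0$ for each
$T$. This average converges to $\frac12\Real G(j\omega)$. Symmetry and
continuity cover $\omega\le0$.
\done

Let $F\subset L_0$ be a $\D$-invariant subspace that contains $U$, with basis
$f_1,\dots,f_n$. Define coordinates $m_i=\mu(f_i)$, and matrices $A,B,C$ by
\begin{equation}
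\D f_i=\sum_kA_{ik}f_k,\qquad B_i=\pi\D'f_i,\qquad U=\sum_iC_if_i .
\label{e:ABC}
\end{equation}
Then $y=Cm$, the matrix $A$ is Hurwitz, and $G(s)=C(sI-A)^{-1}B$. We use the
Meyer--Kalman--Yakubovich lemma, in which the realization need not be minimal
\cite[Thm.~3.5.2 and Lemma~3.5.4]{is96}.

\begin{lemma}
\label{t:mky}
If $A$ is Hurwitz and $C(sI-A)^{-1}B$ is SPR, then there is a symmetric matrix
$P>0$ with $A^TP+PA<0$ and $PB=C^T$. In particular, $CB=B^TPB>0$.
\end{lemma}

\subsection{Storage under a rate limit}

We construct one storage function for small $\zeta$ and another for large
$\zeta$, and then join them.

\pf{Proof of Thm.~\ref{t:rate}}
\emph{Small amplitude.} Take $F=L_0$ in \eqref{e:ABC}, so that $|m|$ is
comparable to $|\mu-\pi|$. Suppose that $|\zeta|\le\delta\le1$. Uniformly over
all distributions $\mu$,
\[
\ddt m=Am+B\zeta+O(|\zeta||m|+\zeta^2).
\]
Let $V_0=\frac12m^TPm$, with $P$ from Lemma~\ref{t:mky}. There are $c,c_1>0$
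such that, for all small $\delta$,
\[
\ddt V_0\le\zeta y-3c|m|^2+O(|\zeta||m|^2+\zeta^2|m|)
\le\zeta y-2c|m|^2+c_1\zeta^4 .
\]
The rate limit lets us absorb the term $c_1\zeta^4$. Put $\beta=CB>0$ and
$N=|m|^2+\zeta^4$. Since $\ddt y=\beta\zeta+O(|m|+\zeta^2)$ and
$|\ddt\zeta|\le r$,
\begin{align*}
\ddt(\zeta^3y)&=\beta\zeta^4+O(|\zeta|^3|m|+|\zeta|^5+r\zeta^2|m|)
=\beta\zeta^4+O(\delta+r)N,\\
\ddt\zeta^6&=O(r)N .
\end{align*}
Define $V_1=V_0-k\zeta^3y+k'\zeta^6$, where $k=(c_1+2c)/\beta$. This is a
quadratic form in $(m,\zeta^3)$, and we fix $k'$ so large that it is
nonnegative. The constants do not depend on $\delta$ or $r$. We can therefore
fix $\delta$ so that, for all small $r$,
\begin{equation}
\ddt V_1\le\zeta y-2cN+O(\delta+r)N\le\zeta y-c\zeta^4
\qquad\text{when }|\zeta|\le\delta .
\label{e:V1}
\end{equation}

\emph{Large amplitude.} Let $V_2=\max_x\ell_\zeta(x)-\mu(\ell_\zeta)\ge0$. By
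Prop.~\ref{t:large}~(i) and (iii),
\[
\ddt V_2\le-\mu(\D_\zeta\ell_\zeta)+2Mr\le\zeta y-\Lambda_\zeta+2Mr
\qquad\text{a.e.}
\]
By Prop.~\ref{t:large}~(ii) there is $c_2>0$ such that, for all small $r$,
\begin{equation}
\ddt V_2\le\zeta y-c_2|\zeta|\qquad\text{when }|\zeta|\ge\delta/2 .
\label{e:V2}
\end{equation}

\emph{Interpolation.} Choose a smooth $\chi\colon\R\to[0,1]$ that equals one for
$|\zeta|\le\delta/2$ and zero for $|\zeta|\ge\delta$. Set
$W=\chi(\zeta)V_1+(1-\chi(\zeta))V_2$ and $2\kappa=\min(c,c_2)$. Then $W\ge0$
and $W(\pi,0)=0$. By compactness, $|\chi'(\zeta)(V_1-V_2)|$ is bounded by a
constant $c_3$ that does not depend on $r$. From \eqref{e:V1} and \eqref{e:V2},
\[
\ddt W\le\zeta y-2\kappa\min(\zeta^4,|\zeta|)
+c_3r\,\ind\{\delta/2\le|\zeta|\le\delta\}.
\]
This gives \eqref{e:diss} once $c_3r\le\kappa(\delta/2)^4$. Integrating from
$(\pi,0)$ gives \eqref{e:pass}.
\done

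\subsection{Fast switching}

An input that switches rapidly with zero mean has almost no supply, but it can
move the state through $\E_\zeta$. If the output moves too, the supply can then
be made negative. The necessity proof below makes this precise, using the
chattering construction from the theory of relaxed controls \cite{war72}.

\pf{Proof of Thm.~\ref{t:fast}~(i)}
\emph{Necessity.} Suppose that \eqref{e:pass} holds for inputs bounded by
$\eps$. The outputs produced by these inputs have a common Lipschitz constant.
Let $\mathcal C$ be the set of finite convex combinations
$S=\sum_i\theta_i\D_{z_i}$ with $|z_i|\le\eps$ and $\sum_i\theta_iz_i=0$.

Given such an $S$ and $t>0$, hold each value $z_i$ in turn for time
$\theta_it/n$, and repeat this cycle $n$ times. By the Lie product formula, the
resulting transition matrix converges to $e^{tS}$ as $n\to\infty$. The input has
mean zero on each cycle, so the supply is $O(n^{-2})$ per cycle and $O(n^{-1})$
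in total. Concatenating such inputs, we can approach any state
\[
p=\pi e^{t_1S_1}\cdots e^{t_kS_k},\qquad S_i\in\mathcal C,\quad t_i\ge0,
\]
with supply tending to zero.

Suppose that $p(U)\ne0$. Continue with the constant input
$-\eps\operatorname{sign}p(U)$ for a short time $\tau$ that does not depend on
$n$. For large $n$, the output stays within $|p(U)|/2$ of $p(U)$ during this
time. The added supply is at most $-\eps\tau|p(U)|/2$, which contradicts
\eqref{e:pass}. Hence $p(U)=0$. Differentiating once in each $t_i$ at zero gives
$\pi S_1\cdots S_kU=0$, and by multilinearity this holds for all
$S_i\in\operatorname{span}\mathcal C$.

This span is closed and contains $\D$. For $\zeta,\delta\in(0,\eps]$ it contains
$\D_\zeta+(\zeta/\delta)\D_{-\delta}$, and hence also
\[
\lim_{\delta\downarrow0}
\Bigl(\D_\zeta-\D+\frac\zeta\delta(\D_{-\delta}-\D)\Bigr)=\E_\zeta .
\]
By analyticity it contains $\E_\zeta$ for every real $\zeta$. This proves
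\eqref{e:word}.

\emph{Sufficiency.} Suppose that \eqref{e:word} holds and that $G$ is SPR. Let
$F$ be the smallest subspace that contains $U$ and is invariant under $\D$ and
every $\E_\zeta$. Condition \eqref{e:word} says that $F\subset L_0$. In the
coordinates \eqref{e:ABC}, invariance under $\E_\zeta$ gives
\[
\ddt m=\bigl(A+O(\zeta^2)\bigr)m+\zeta\,b(\mu),\qquad b_i(\mu)=\mu\D'f_i ,
\]
with $m=0$ at time zero and $b(\pi)=B$.

As in the Hill--Moylan conditions \cite{hm76}, we match the input direction to
the output. Take $P$ from Lemma~\ref{t:mky}, write $b=b(\mu)$, and apply the
BFGS update formula \cite{nw06}:
\[
P(\mu)=P-\frac{Pb\,b^TP}{b^TPb}+\frac{C^TC}{Cb}.
\]
This matrix is symmetric, and smooth for $\mu$ near $\pi$. It satisfies
$P(\pi)=P$ and $P(\mu)b(\mu)=C^T$. For inputs bounded by a small $\eps$,
Lemma~\ref{t:small}~(i) shows that $P(\mu_t)-P$ and $\ddt P(\mu_t)$ are
$O(\eps)$. Therefore $V=\frac12m^TP(\mu)m$ is nonnegative, and
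\[
\ddt V=\zeta y+\tfrac12m^T(A^TP+PA)m+O(\eps)|m|^2\le\zeta y .
\]
Since $V=0$ at time zero, \eqref{e:pass} follows.
\done

\subsection{Uniform cycles}

Two more facts are needed. The first shows that \eqref{e:word} is exceptional
except on a uniform cycle. The second settles the case on four states in which
$G$ is not SPR.

\begin{proposition}
\label{t:rigid}
Define $J(U)=\pi\E_1h$, where both $\E_1$ and $h$ depend on $U\in L_0$. The
function $J$ is real analytic, and it vanishes whenever \eqref{e:word} holds. If
it vanishes identically, then $\D$ is a uniform cycle.
\end{proposition}

\pf{Proof of Prop.~\ref{t:rigid}}
By Prop.~\ref{t:G}, $J(U)=\pi\D_1h-[h,h]$, which is analytic. Since $K^{-1}$ is
a polynomial in $K$, the function $h$ is a linear combination of the functions
$\D^kU$, $k\geq 0$. So \eqref{e:word} implies $J(U)=0$.

Suppose that $J\equiv0$. Fix a state $x$, and let
$g_x=K^{-1}(\ind_{\{x\}}-\pi(x))$. For $t>1$, let $v$ equal $1/t$ at $x$ and one
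elsewhere, and let $U^t$ be the function $-(\D v)/v$ minus its mean. For this
utility function, $v$ is a positive solution of \eqref{e:eig} at $\zeta=1$, so
it is proportional to $v_1$. The function $-(\D v)/v$ equals $-(t-1)q(x)$ at
$x$, and stays bounded elsewhere. Hence, as $t\to\infty$,
\[
t^{-1}K^{-1}U^t\to-q(x)g_x,\qquad
t^{-1}\D_1(w,w')\to\ind\{w=x\}\,\D(x,w').
\]
It follows that
$t^{-2}J(U^t)\to q(x)\pi(x)(1-\pi(x))-q(x)^2[g_x,g_x]$, and so
\begin{equation}
[g_x,g_x]=\frac{\pi(x)(1-\pi(x))}{q(x)}\qquad\text{for every }x.
\label{e:var}
\end{equation}

On the other hand, the Cauchy--Schwarz inequality applied to the jumps out of
each state $w$ gives
\begin{equation}
[g_x,g_x]\ \ge\ \sum_w\pi(w)\frac{(\D g_x(w))^2}{q(w)}
\ \ge\ \frac{\pi(x)(1-\pi(x))}{\max_wq(w)} .
\label{e:cs}
\end{equation}
Choose $x$ to maximize $q$. Then \eqref{e:var} forces equality throughout
\eqref{e:cs}. The function $\D g_x=\pi(x)-\ind_{\{x\}}$ has no zeros, so $q$ is
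constant. Equality therefore holds in \eqref{e:cs} for \emph{every} $x$. By the
equality case of Cauchy--Schwarz, each $g_x$ is constant on the set of
successors of each state.

Since $\D g_x(w)>0$ for $w\ne x$, the function $g_x$ attains its maximum only at
$x$. If some state had distinct successors $x$ and $x'$, we would have
$g_x(x)=g_x(x')$, a contradiction. So each state has exactly one successor.
Irreducibility makes the chain a single cycle, and its rates are equal because
$q$ is constant.
\done

\begin{proposition}
\label{t:four}
The uniform cycle with $d=4$ and $U(x)=\Real(\alpha j^x)$, $|\alpha|=1$, is
locally passive.
\end{proposition}

\pf{Proof of Prop.~\ref{t:four}}
Change time by $d\tau=(a+\Lambda_\zeta)\,dt$, and put
$u=\zeta/(a+\Lambda_\zeta)$. Then $\zeta y\,dt=uy\,d\tau$ and
$|u|\le|\zeta|/a$. In this proof a dot denotes $d/d\tau$. Let
$z=\sum_x\mu(x)\alpha j^x$ and $\xi=\sum_x\mu(x)(-1)^x$. From \eqref{e:cyc},
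\[
\dot z=(j-1)\bigl\{z-\tfrac12u(1+\alpha^2\xi)\bigr\},\qquad
\dot\xi=-2\xi+2u\Real(\alpha^2\bar z).
\]
We have $y=\Real z$. With $\eta=\Real z+\Imag z$, there are real constants $p_i$
such that
\[
\dot y=-\eta+\tfrac12u+p_1u\xi,\qquad
\dot\eta=2y-2\eta+p_2u\xi,\qquad
\dot\xi=-2\xi+u(p_3y+p_4\eta).
\]
The variables $y,\eta,\xi$ start at zero. For inputs bounded by $\eps$, they and
$u$ are $O(\eps)$ by Lemma~\ref{t:small}. Let $N=\eta^2+\xi^2+y^4$, and write
$\simeq$ for equality up to an error $O(\eps)N$. Then
\begin{align*}
\tfrac{d}{d\tau}\,\tfrac12(y^2+\eta^2+\xi^2)
&\simeq uy-2\eta^2-2\xi^2+(2p_1+p_3)u\xi y,\\
\tfrac{d}{d\tau}(\xi y^2)&\simeq-2\xi y^2+p_3uy^3+u\xi y,\\
\tfrac{d}{d\tau}\,y^4&\simeq2uy^3,\\
\tfrac{d}{d\tau}(y^3\eta)&\simeq2y^4 .
\end{align*}
Put $b=2p_1+p_3$ and
\[
V=\tfrac12(y^2+\eta^2+\xi^2)-b\bigl(\xi y^2-\tfrac12p_3y^4\bigr)
-(b^2+1)y^3\eta .
\]
Combining the four relations, and using $2b\xi y^2\le\xi^2+b^2y^4$,
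\[
\dot V\simeq uy-2\eta^2-2\xi^2+2b\xi y^2-2(b^2+1)y^4\le uy-N .
\]
For small $\eps$ it follows that $\dot V\le uy$. Also $V\ge0$ along the
trajectory, because the quadratic part of $V$ is positive definite. This gives
\eqref{e:pass}.
\done

\pf{Proof of Thm.~\ref{t:fast}~(ii)--(iv)}
(ii) By part (i) and Prop.~\ref{t:rigid}, the utility functions in question are
zeros of a real analytic function on $L_0$ that is not identically zero. The
zero set of such a function is closed and has measure zero.

(iii) Suppose that the model is locally passive for every $U$. By (ii), $\D$ is
a uniform cycle. By Lemma~\ref{t:small}~(ii) and Thm.~\ref{t:lin}~(ii), we have
$Q_2\ge0$. Hence $d\le4$, by Sec.~\ref{s:ex}.

Conversely, let $\D$ be a uniform cycle with $d\le4$. Then \eqref{e:word} holds
by \eqref{e:cyc}, and $Q_2\ge0$. If $Q_2(h)>0$, then $G$ is SPR by \eqref{e:r3}
and \eqref{e:hf}, and part (i) applies. Otherwise $d=4$ and
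$U(x)=\Real(\alpha j^x)$, so Prop.~\ref{t:four} applies after rescaling.

(iv) After rescaling, $U=\ind_S-\theta$ for a set $S\subset\X$ with
$\theta=\pi(S)$. By \eqref{e:word}, Prop.~\ref{t:G} and reversibility,
\[
\pi\D_\zeta U=\zeta[h,U]=2\zeta\langle U,U\rangle=2\zeta\theta(1-\theta),
\qquad\zeta\in\R .
\]
The left side is at most $\sum_{x\notin S}\pi(x)q_\zeta(x)$. For $\zeta>0$ we
have $\Lambda_\zeta\le\zeta\max U$, so \eqref{e:exit} gives
$q_\zeta(x)\le q(x)+\zeta$. Dividing by $\zeta$ and letting $\zeta\to\infty$
yields $2\theta(1-\theta)\le1-\theta$, that is, $\theta\le\frac12$. The same
argument applied to $-U$ gives $1-\theta\le\frac12$.
\done

\section{Conclusions}
\label{s:conc}

For the relative entropy design on a finite state space, the linearization is
positive real for all utility functions exactly when $Q_2\ge0$. Reversibility is
one way to satisfy this inequality. When the linearization is SPR, the nonlinear
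model inherits passivity at all amplitudes, for inputs that start at zero and
vary slowly enough. Without a rate limit, reversibility is neither necessary nor
sufficient for passivity.

Some cases are not settled here. The value of the rate limit $r$ has not been
quantified. For a fixed utility function, the case in which $G$ is positive real
but not SPR remains open in general. Finally, on the uniform cycles of length
three and four, we have not determined whether the amplitude bound can be removed
for every utility function.

\end{document}
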